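# Instance-Dependent Sample Complexity for Group-Robust and Multi-Distribution Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing the worst risk over $K$ distributions to accuracy $\varepsilon$ takes about $K/\varepsilon^2$ samples in the worst case, in addition to the cost of learning a single distribution. For convex losses, existing improvements assume that a few groups dominate the others at *every* model. They also pay for the dimension, need the gap as input, or apply only at high precision. We remove all of these restrictions. Our self-play algorithm is given no gap information and uses $\tilde O\big(G^2D^2/\varepsilon^2+\sum_i(\Delta_i+\varepsilon)^{-2}\big)$ samples for $G$-Lipschitz convex losses on a domain of diameter $D$. Here $\Delta_i$ is the gap of group $i$ at a single optimal model. For classes of VC dimension $d$, the same bound holds with $d$ in place of $G^2D^2$. More precisely, we identify a quantity that governs the dependence on the groups, and we prove a lower bound that matches it up to logarithmic factors for every tuple of risk functions.

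## 1 Introduction

Many learning tasks call for one model that performs well on each of several populations. The resulting minimax problem is known as group distributionally robust optimization (Sagawa et al., 2020) or multi-distribution learning (Blum et al., 2017; Haghtalab et al., 2022). The learner chooses which group to sample at each step and pays for the total number of samples.

The standard solution lets a learner play a repeated zero-sum game against an opponent who weights the groups. With $K$ groups, this takes $\tilde O((G^2D^2+K)/\varepsilon^2)$ samples for convex losses (Haghtalab et al., 2022; Soma et al., 2022; Zhang et al., 2023) and $\tilde O((d+K)/\varepsilon^2)$ samples for VC classes (Zhang et al., 2024). Both rates are optimal in the worst case, up to logarithms.

These rates charge $1/\varepsilon^2$ for every group, even one whose risk is far below the maximum. Nguyen et al. (2025) improved on this under *$(\lambda,\beta)$-sparsity*: at every model, some set of at most $\beta$ groups has risks exceeding all others by $\lambda$. In dimension $m$ they obtain
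$$\tilde O\big((G^2D^2+\beta)/\varepsilon^2+Km/\lambda^2\big).$$
Their algorithm that adapts to $\lambda$ constructs covers of the domain. Their dimension-free algorithm needs $\lambda$ and replaces the last term by $\tilde O\big(KGD\sqrt{G^2D^2+\beta}/(\lambda^3\varepsilon)\big)$. They describe their efficient algorithm for unknown $\lambda$ as a partial resolution, since its guarantee needs $\varepsilon\ll\lambda$.

The assumption is also restrictive. For linear classifiers with the hinge or logistic loss, all groups have the same risk at the origin, so no nontrivial sparsity holds on a domain containing it. Their experiments find sparsity only *around* the optimum. This leaves the following question open: *can an efficient, dimension-free algorithm adapt to unknown gaps that are present only at an optimal model?*

We show that it can. Our starting point is the analysis of bandit self-play in matrix games by Ito et al. (2025). They observe that the *sum* of the two players' regrets dominates the gap-weighted mass placed on suboptimal actions, with gaps measured at an equilibrium only. This permits a self-bounding argument even though neither player faces a fixed environment. They also keep the Bregman term of the regret bound, which gives control of individual iterates. We use both ideas to obtain the following results.

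- For convex losses, $\tilde O(G^2D^2/\varepsilon^2+H(\varepsilon))$ samples suffice, where $H(\varepsilon)\le\sum_i(\Delta_i+\varepsilon)^{-2}$ is defined in (1). Sparsity at one optimum therefore gives $\tilde O((G^2D^2+\beta)/\varepsilon^2+K/\lambda^2)$, for all $\lambda$ simultaneously (Section 3).
- For VC classes, $\tilde O(d/\varepsilon^2+H(\varepsilon))$ samples suffice, using an empirical risk minimization (ERM) oracle. The additional ingredient is a bound on the movement of the iterates, derived from regret (Section 4.2).
- For every tuple of risk functions, $\Omega(H(\varepsilon)\ln(1/\delta))$ samples are necessary once noise and one dummy parameter are added (Section 4.1).

**Related work.** Worst-case multi-distribution learning of VC classes was posed by Awasthi et al. (2023) and solved by Zhang et al. (2024) and Peng (2024). We borrow the sample reuse scheme of Zhang et al. (2024). Our Proposition 1 is a counterpart of their bound on the trajectory of Hedge, whose proof also studies divergences between iterates. Hanashiro and Jaillet (2023) give distribution-dependent rates for a finite decision set, in terms of gaps between decisions.

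Instance-dependent sample complexity has also been studied for matrix games with noisy entries (Maiti et al., 2023; Jiang and Zhang, 2026). Both players there have finitely many actions, whereas our domain may be infinite-dimensional.

The self-bounding technique goes back, in bandits, to Wei and Luo (2018) and Zimmert and Seldin (2021). Regret terms of order $1/\Delta_i$, such as those of Ito et al. (2025), translate into $1/(\varepsilon\Delta_i)$ samples. To reach $1/\Delta_i^2$, we monitor the groups with one distribution and train against another. This separation and the exponent $2/3$ in our analysis appear in the single-player work of Rouyer and Seldin (2020). Our group-specific scales are in the spirit of multi-scale online learning (Bubeck et al., 2017), and our outer loop resembles the method of centers (Renegar, 1988).

## 2 Preliminaries

This section sets up the problem, the complexity measure, and the dynamic used as a subroutine.

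**Notations.** We write $\log$ for the binary logarithm and $\ln$ for the natural one. The notation $\tilde O$ suppresses polylogarithmic factors. The symbols $C_0,C_1,\dots$ denote universal constants, and $\varepsilon,\delta\in(0,1/2]$ throughout.

**Group-Robust Learning.** Let $P_1,\dots,P_K$ be unknown distributions, $\Theta$ a convex set, and $\ell(\theta,z)\in[0,1]$ a known loss that is convex in $\theta$. Define
$$R_i(\theta)=\mathbf E_{z\sim P_i}\ell(\theta,z),\qquad L(\theta)=\max_iR_i(\theta),\qquad R_\star=\inf_\theta L(\theta),$$
and let $R(\theta)=(R_i(\theta))_{i\le K}$. An algorithm draws samples from groups of its choice, stops almost surely, and outputs $\hat\theta$. It is *$(\varepsilon,\delta)$-correct* if, for all $P_1,\dots,P_K$, we have $L(\hat\theta)\le R_\star+\varepsilon$ with probability at least $1-\delta$. We consider two settings.

- *Convex setting.* $\Theta$ is a closed convex subset of a Hilbert space with diameter $D$, and $\ell(\cdot,z)$ has subgradients of norm at most $G$.
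- *VC setting.* $\mathcal F$ is a class of binary classifiers with VC dimension $d\ge1$, under the usual measurability conditions. $\Theta$ consists of the finitely supported distributions over $\mathcal F$, and $\ell$ is the expected zero-one loss. As in Zhang et al. (2024), the output is a randomized classifier.

**The Complexity Measure.** For any $\varepsilon>0$, define
$$H(\varepsilon)=\inf_{u:\,L(u)<R_\star+\varepsilon}\ \sum_{i=1}^K\frac1{(R_\star+\varepsilon-R_i(u))^2}.\tag{1}$$
If $\theta_\star$ minimizes $L$ and $\Delta_i=R_\star-R_i(\theta_\star)$, then $H(\varepsilon)\le\sum_i(\Delta_i+\varepsilon)^{-2}$. We also write
$$\bar H(\varepsilon)=\sum_{k=0}^{\lfloor\log(1/\varepsilon)\rfloor}H(2^k\varepsilon).$$
By Lemma 1 in Appendix A, $\bar H(\varepsilon)\le\min\{H(\varepsilon)\log(2/\varepsilon),\ 2K/\varepsilon^2\}$.

**The Self-Play Dynamic.** Fix
$$\alpha=\frac1{200},\qquad\eta=\frac{\ln(K+1)}\alpha,\qquad J=\Big\lceil\frac{\ln(1/\varepsilon)}{\ln(10/9)}\Big\rceil.$$
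Let $\Lambda=C_1\ln(K\log(2/\varepsilon)/\delta)$ in the convex setting and $\Lambda=C_1\ln(Kd/(\varepsilon\delta))$ in the VC setting. We first choose $C_0$ sufficiently large, and then $C_1$.

The subroutine $\mathrm{Play}(v,s,\gamma)$ takes a level $v\in[-1,3]$, a precision $\gamma\in[\varepsilon,1]$, and scales $s\in[\gamma,3]^K$. It tries to push every risk below $v$, while tracking group $i$ only to accuracy proportional to $s_i$. Put
$$S=\sum_is_i^{-2},\qquad q_i=\frac1{Ss_i^2},\qquad\Psi(Y)=\frac1\eta\ln\Big(1+\sum_ie^{-\eta Y(i)}\Big)+\alpha\sum_iq_i\ln\big(1+e^{-Y(i)}\big).$$
The first term of $\Psi$ penalizes groups above the level. The second keeps a mild pressure on groups slightly below it.

The horizon is $n=\lceil C_0(\Lambda S+(G^2D^2+\Lambda)/\gamma^2)\rceil$ in the convex setting and $n=\lceil C_0\Lambda S\rceil$ in the VC setting. Starting from $Y_1=0$, round $t=1,\dots,n$ proceeds as follows.

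1. The group player computes $\omega_t=-\nabla\Psi(Y_t)$, that is,
$$\omega_t(i)=x_t(i)+\frac{\alpha q_i}{1+e^{Y_t(i)}},\qquad x_t(i)=\frac{e^{-\eta Y_t(i)}}{1+\sum_je^{-\eta Y_t(j)}}.$$
It plays the weights $w_t(i)=\omega_t(i)/s_i$. Note that $\|\omega_t\|_1\le2$ and $\|w_t\|_1\le2/\gamma$.
2. The learner plays $\theta_t$, as specified below.
3. The group player draws $i_t\sim q$ and a fresh $z_t\sim P_{i_t}$, and sets
$$Y_{t+1}=Y_t+X_t,\qquad X_t(i)=\mathbf 1[i=i_t]\,\frac{v-\ell(\theta_t,z_t)}{nq_is_i}.$$
4. If $\Psi(Y_{t+1})>4\alpha$, the call *aborts*.

A call that does not abort returns
$$\theta'=\sum_{t=1}^n\frac{2(n+1-t)}{n(n+1)}\theta_t\quad\text{and}\quad V_i=v-2s_i(\bar Y(i)-\alpha),\quad\text{where }\bar Y=\frac1{n+1}\sum_{t=1}^{n+1}Y_t.$$

In the convex setting, the learner runs projected online gradient descent with step size $D\gamma/(2G\sqrt n)$. After playing $\theta_t$, it draws $j_t\sim w_t/\|w_t\|_1$ and a fresh $z'_t\sim P_{j_t}$, and takes a step on $f_t=\|w_t\|_1\,\ell(\cdot,z'_t)$.

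In the VC setting, the learner keeps its own list of samples from each group, which it extends when needed and reuses throughout the call. It plays a classifier minimizing $\sum_iw_t(i)\hat R_{t,i}$, where $\hat R_{t,i}$ is the empirical risk on the first
$$m_t(i)=\big\lceil C_0\Lambda\big(s_i^{-2}+d\,w_t(i)/\gamma\big)\big\rceil\tag{2}$$
samples of list $i$.

Write $c_t(i)=v-R_i(\theta_t)$, and let $\tau\le n$ be the last round played. The guarantees of the two players are as follows; the proof is in Appendix B.

**Theorem 1.** *Fix the inputs of a call and a comparator $u\in\Theta$. With probability at least $1-\delta/(4J)$, for all $t\le\tau$ and all $i$,*
$$\Big|Y_{t+1}(i)-\frac1{ns_i}\sum_{r\le t}c_r(i)\Big|\le\alpha,\tag{3}$$
$$\frac1n\sum_{r\le t}\langle w_r,c_r\rangle\le3\alpha-\Psi(Y_{t+1}),\tag{4}$$
$$\frac1n\sum_{r\le t}\langle w_r,R(\theta_r)-R(u)\rangle\le\alpha.\tag{5}$$
*In the VC setting, on the same event,*
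$$\langle w_t,R(\theta_t)-R(\theta)\rangle\le\alpha\quad\text{for all }t\le\tau\text{ and }\theta\in\Theta.\tag{6}$$

Inequality (4) bounds the group player's regret against the zero weight vector, with the negative last-iterate term retained. Inequality (5) bounds the learner's regret.

## 3 Instance-Dependent Sample Complexity Bounds

The full algorithm maintains a model $\theta$, upper bounds $U_i$ on its risks, and an interval $[b-\gamma,b]$ containing $R_\star$. Initially $\theta$ is arbitrary and $U_i=b=\gamma=1$. It performs the following stage $J$ times and then outputs $\theta$.

1. Set $s_i=b+\gamma-U_i$.
2. Call $\mathrm{Play}(b-\gamma/2,s,\gamma)$. If it returns $(\theta^1,V^1)$, set $b'=b-\gamma/10$. If it aborts, set $(\theta^1,V^1)=(\theta,U)$ and $b'=b+\gamma/10$.
3. Call $\mathrm{Play}(b+\gamma/10,s,\gamma)$ to obtain $(\theta^2,V^2)$. If it aborts, stop and output $\theta$.
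4. Update $\theta\leftarrow(\theta+\theta^1+\theta^2)/3$, $U\leftarrow(U+V^1+V^2)/3$, $b\leftarrow b'$, and $\gamma\leftarrow0.9\gamma$.

The first call narrows the interval. The second moves groups away from the level so that they become cheap to monitor. The monitoring distribution $q_i\propto(b+\gamma-U_i)^{-2}$ has the inverse-square form of Tsallis-INF.

**Theorem 2.** *With probability at least $1-\delta$, the output satisfies $L(\theta)\le R_\star+\varepsilon$ and the number of samples is*

- $O\big(G^2D^2/\varepsilon^2+\Lambda\bar H(\varepsilon)\big)$ *in the convex setting;*
- $O\big(d\Lambda^4/\varepsilon^2+\Lambda\bar H(\varepsilon)\big)$ *in the VC setting.*

Each round uses one projected gradient step or one weighted ERM call, plus $O(K)$ operations for the group player. Since $\bar H(\varepsilon)\le2K/\varepsilon^2$, the algorithm also retains the minimax rates up to logarithms.

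The proof is in Appendix C, and its core is the following loop. Adding (4) and (5) cancels the learner's own risks and leaves the weights multiplied by the gaps $\sigma_i=v-R_i(u)$. A group that stays near the level receives average weight $\Omega(s_i^{-3}/S)$, so such groups satisfy $\sum\sigma_i/s_i^3=O(S)$. By Hölder's inequality, monitoring them costs $O(S^{2/3}H^{1/3})$. The cost $S$ is thus bounded in terms of a smaller power of itself, which forces $S=O(H)$.

**Corollary 1.** *Let $\theta_\star$ be any minimizer of $L$, with gaps $\Delta_i$. In the convex setting, the bound of Theorem 2 is*
$$O\Big(\frac{G^2D^2}{\varepsilon^2}+\Lambda\sum_i\frac{\log(2+\Delta_i/\varepsilon)}{(\Delta_i+\varepsilon)^2}\Big).$$
*If at most $\beta$ groups have $\Delta_i<\lambda$, it is*
$$O\Big(\frac{G^2D^2+\beta\Lambda}{\varepsilon^2}+\frac{K\Lambda\log(2+\lambda/\varepsilon)}{\lambda^2}\Big).$$
*In the VC setting, both statements hold with $d\Lambda^4$ in place of $G^2D^2$.*

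*Proof.* We have $\bar H(\varepsilon)\le\sum_ig(\Delta_i)$, where $g(\Delta)=\sum_{k\ge0}(\Delta+2^k\varepsilon)^{-2}$ is decreasing. At most $1+\log(1+\Delta/\varepsilon)$ terms of $g(\Delta)$ have $2^k\varepsilon\le\Delta+\varepsilon$, and each is at most $(\Delta+\varepsilon)^{-2}$. The other terms sum to at most $\frac43(\Delta+\varepsilon)^{-2}$. ∎

A $(\lambda,\beta)$-sparse instance satisfies the hypothesis of the second bound. Hence we remove the dimension factor of Nguyen et al. (2025) under their own assumption, with no knowledge of $\lambda$ and no restriction on $\varepsilon$.

To see the effect of weakening the assumption, take $\Theta=[0,1]$ with
$$R_1(\theta)=\frac{1+\theta}2,\qquad R_i(\theta)=\theta\quad(i\ge2).$$
All risks coincide at $\theta=1$, so sparsity gives only $\tilde O(K/\varepsilon^2)$. At the optimum $\theta_\star=0$, all but one of the gaps equal $1/2$, and Corollary 1 gives $\tilde O(\varepsilon^{-2}+K)$.

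## 4 Optimality and Stability of the Iterates

We first show that the term $H(\varepsilon)$ is necessary. We then prove the stability property behind the VC bound.

### 4.1 Sample complexity lower bound

The risk functions alone cannot imply a lower bound: if $\Theta$ is a single point, no samples are needed. We therefore add noise and one parameter on which the risks do not depend.

The *padding* of an instance has domain $\Theta\times[0,1]$, with elements $(\theta,p)$. With probability $\mu=1/32$, a sample from group $i$ is a draw $z\sim P_i$ and has loss $\ell(\theta,z)$. Otherwise it is one of four equally likely new symbols, whose losses are $0$, $1$, $p$, and $1-p$. The padded risks are $\mu R_i(\theta)+(1-\mu)/2$, a fixed affine image of the original ones.

Padding preserves both settings. In the convex setting, rescaling $p$ shows that $G^2D^2$ becomes $O(G^2D^2+1)$. In the VC setting, it amounts to adding one point on which all classifiers predict $0$ and one on which the prediction is free, which raises $d$ by one.

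**Theorem 3.** *Take any instance, with complexity measure $H$, and let $\delta\le1/100$. Any algorithm that is $(\varepsilon/32,\delta)$-correct for the padded loss draws, on the padded instance, at least $\frac18H(\varepsilon)\ln(1/\delta)$ samples in expectation.*

The proof is in Appendix D.

**Remark 1.** The other term of Theorem 2 is necessary in the worst case, up to logarithms, already for $K=1$. Agnostic learning of all labelings of $d$ points takes $\Omega(d/\varepsilon^2)$ samples (Anthony and Bartlett, 1999). This is also a convex instance on $[0,1]^d$ with $G^2D^2=d$.

### 4.2 Stability of the iterates

By (2), the length of the learner's lists is governed by $\sum_i\max_t\omega_t(i)$, which could a priori be of order $K$. Ito et al. (2025) bound the divergence from an equilibrium to an iterate by noting that the total regret against the equilibrium is nonnegative. We argue similarly, with an earlier iterate as the comparator.

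**Proposition 1.** *In the VC setting, with probability at least $1-\delta/(2J)$, the conclusions of Theorem 1 hold and*
$$\sum_i\max_{t\le\tau}\omega_t(i)\le5+5\lceil\log n\rceil^2\ln(K+1).$$

*Proof.* Work on the event of Theorem 1. Set $X_t=0$ for $t>\tau$, so that $Y_t$ and $x_t$ are defined for all $t$. Extend $x_t$ to a probability vector by one extra coordinate.

The Bregman divergence of the first term of $\Psi$ is a KL divergence divided by $\eta$, and the second term is convex. Hence, for every lag $h\ge1$,
$$\frac1\eta\mathrm{KL}(x_r\|x_{r+h})\le\Psi(Y_{r+h})-\Psi(Y_r)+\langle\omega_r,Y_{r+h}-Y_r\rangle.\tag{7}$$
We sum (7) over $r\le\tau$. The abort rule and the bound (8) in Appendix A give $0\le\Psi(Y_t)\le4\alpha+2\|X_\tau\|_\infty\le5\alpha$ for all $t$. So the potential differences telescope to at most $5\alpha h$.

The inner products sum to $h\sum_{t\le\tau}\langle a_t,X_t\rangle$, where $a_t=\frac1h\sum_{r=\max(1,t-h+1)}^t\omega_r$ is predictable and $\|a_t\|_1\le2$. For $r\le t\le\tau$, the conditional mean of $\langle\omega_r,X_t\rangle$ is $\langle w_r,c_t\rangle/n$. By Lemma 2, except with probability $2e^{-\Lambda}$, the inner products therefore sum to at most
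$$\alpha h+\sum_{k=0}^{h-1}\frac1n\sum_{r\le\tau-k}\langle w_r,c_{r+k}\rangle\ \le\ \alpha h+\sum_{k=0}^{h-1}\Big(\alpha+\frac1n\sum_{r\le\tau-k}\langle w_r,c_r\rangle\Big)\ \le\ 5\alpha h.$$
The first inequality is (6) with $\theta=\theta_{r+k}$, and the second is (4).

We have $\mathrm{KL}(x\|x')\ge\|\sqrt x-\sqrt{x'}\|_2^2$, and $x_r=x_{r+h}$ for $r>\tau$. Consequently,
$$\sum_{r\ge1}\|\sqrt{x_r}-\sqrt{x_{r+h}}\|_2^2\le10\alpha\eta h=10h\ln(K+1).$$
Take a union bound over $h=1,2,4,\dots,2^{\lceil\log n\rceil-1}$, which costs $2\lceil\log n\rceil e^{-\Lambda}\le\delta/(4J)$. Lemma 4 then gives
$$\sum_i\max_{t\le n}x_t(i)\le4+5\lceil\log n\rceil^2\ln(K+1).$$
The claim follows from $\omega_t(i)\le x_t(i)+\alpha q_i$. ∎

## 5 Conclusions

Up to logarithmic factors, the cost of handling many groups is the quantity $H(\varepsilon)$, which depends only on the gaps at the most favorable near-optimal model. One self-play algorithm attains it for both convex losses and VC classes, with no knowledge of the gaps.

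Two questions remain. Our upper bound involves $\bar H$ and our lower bound involves $H$, and we do not know whether the factor of up to $\log(2/\varepsilon)$ between them is necessary. Also, the terms $G^2D^2/\varepsilon^2$ and $d/\varepsilon^2$ are worst-case quantities, which might be improved under curvature or low-noise conditions.

## A Technical Lemmas

**Lemma 1.** *The function $H$ is nonincreasing, and $H(c\varepsilon)\le H(\varepsilon)/c^2$ for $c\in(0,1]$. Moreover, $\varepsilon^{-2}\le H(\varepsilon)\le K\varepsilon^{-2}$ for all $\varepsilon>0$, and $H(1)\ge K/4$.*

*Proof.* Monotonicity is immediate from (1). Let $u$ be feasible in (1), and let $L(u')\le R_\star+\xi$. By convexity,
$$R_\star+c\varepsilon-R_i(cu+(1-c)u')\ge c\,(R_\star+\varepsilon-R_i(u))-\xi.$$
Letting $\xi\to0$ proves the scaling bound. Using $u'$ itself in (1) gives $H(\varepsilon)\le K\varepsilon^{-2}$. Every $u$ has a group with $R_i(u)\ge R_\star$, so $H(\varepsilon)\ge\varepsilon^{-2}$. The last claim follows from $R_\star+1-R_i(u)\le2$. ∎

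Within a call of Play, let $\mathbf E_t$ denote expectation given everything before round $t$. In the VC setting, we regard the learner's lists as drawn in advance and include them in the conditioning. Then $w_t$ and $\theta_t$ are predictable. Set $X_t=0$ for $t>\tau$, and put $\rho=S/n\le1/(C_0\Lambda)$. Since $|v-\ell|\le3$ and $s_i\le3$, for $t\le\tau$ we have
$$\mathbf E_tX_t(i)=\frac{c_t(i)}{ns_i},\qquad|X_t(i)|\le9\rho,\qquad\mathbf E_tX_t(i)^2\le\frac{9\rho}n.\tag{8}$$

**Lemma 2.** *Let $a_t\in\mathbb R_{\ge0}^K$ be predictable with $\|a_t\|_1\le2$, and let $\xi_t$ be adapted with $|\xi_t|\le\sum_ia_t(i)|X_t(i)|$. With probability at least $1-2e^{-\Lambda}$,*
$$\Big|\sum_{r\le t}(\xi_r-\mathbf E_r\xi_r)\Big|\le\frac\alpha3\quad\text{for all }t\le n.$$

*Proof.* Consider a martingale with increments bounded by $B$ and total conditional variance at most $W$. By Freedman's inequality (1975), it stays within $\sqrt{2W\Lambda}+B\Lambda$ of its start with probability at least $1-2e^{-\Lambda}$. Since $X_t$ has at most one nonzero coordinate, (8) allows $B=W=36\rho$. The deviation is thus at most $\sqrt{72/C_0}+36/C_0\le\alpha/3$. ∎

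The next lemma avoids a union bound over all weight vectors, which would bring back the term $K/\varepsilon^2$.

**Lemma 3.** *In the VC setting, draw $N$ independent samples from each group, and let $\hat R_i^m$ be the empirical risk on the first $m$ samples of group $i$. Suppose that $\Lambda\ge\ln(20KN)$. With probability at least $1-e^{-\Lambda}$, for all $f\in\mathcal F$, $m\in\{1,\dots,N\}^K$, and $w\in\mathbb R^K_{\ge0}$,*
$$\sum_iw_i\,|\hat R_i^{m_i}(f)-R_i(f)|\le4\sum_iw_i\sqrt{\frac\Lambda{m_i}}+12\sqrt{d\Lambda\sum_i\frac{w_i^2}{m_i}}.$$

*Proof.* Write $E_i=\sqrt{m_i}\,(\hat R_i^{m_i}(f)-R_i(f))$. Fix a set $I$ of $k\ge1$ groups, their sample sizes, and a unit vector $a\in\mathbb R^I$. Then $\sum_{i\in I}a_iE_i$ is a weighted sum of at most $KN$ independent centered losses, and its squared weights add up to one. Let $Z$ be its supremum over $f$.

Symmetrization, Sauer's lemma, and Massart's finite class lemma give
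$$\mathbf EZ\le2\sqrt{2d\ln(KN+1)}\le\sqrt{8d\Lambda}.$$
McDiarmid's inequality gives $\Pr[Z>\mathbf EZ+\sqrt{k\Lambda}]\le e^{-2k\Lambda}$.

Take a union bound over $I$, the sample sizes, and $a$ in a $\frac12$-net of the sphere of size at most $5^k$. The failure probability is at most $\sum_{k\ge1}(5KN)^ke^{-2k\Lambda}\le e^{-\Lambda}$. Outside this event, for all $f$, $m$, and $I$,
$$\sum_{i\in I}E_i^2\le4\big(\sqrt{8d\Lambda}+\sqrt{|I|\Lambda}\big)^2\le64d\Lambda+8|I|\Lambda.$$
Choose $I=\{i:E_i^2>16\Lambda\}$. The last term is then at most half of the left side, so $\sum_{i\in I}E_i^2\le128d\Lambda$. The lemma follows by using $|E_i|\le4\sqrt\Lambda$ outside $I$ and the Cauchy–Schwarz inequality on $I$. ∎

The last lemma is a dyadic chaining bound of Rademacher–Menshov type.

**Lemma 4.** *Let $y_1,y_2,\dots$ be Euclidean unit vectors such that $\sum_{r\ge1}\|y_r-y_{r+h}\|_2^2\le Mh$ for $h=1,2,4,\dots,2^{k-1}$. Then*
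$$\sum_i\max_{t\le2^k}y_t(i)^2\le4+k^2M/2.$$

*Proof.* Let $A_t^h=\frac1h\sum_{r=t}^{t+h-1}y_r$. Then $A_t^h-A_t^{2h}=\frac1{2h}\sum_{r=t}^{t+h-1}(y_r-y_{r+h})$, so Cauchy–Schwarz gives
$$\sum_i\max_t\big(A_t^h(i)-A_t^{2h}(i)\big)^2\le\frac1{4h}\sum_{r\ge1}\|y_r-y_{r+h}\|_2^2\le\frac M4.$$
Likewise,
$$\sum_i\max_{t\le2^k}A_t^{2^k}(i)^2\le2^{-k}\sum_{r\le2^{k+1}}\|y_r\|_2^2=2.$$
We have $y_t=A_t^{2^k}+\sum_h(A_t^h-A_t^{2h})$. By the triangle inequality, the square root of the desired sum is at most $\sqrt2+k\sqrt M/2$. ∎

## B Proof of Theorem 1

Inequality (3) is Lemma 2 applied to $\xi_t=X_t(i)$ for each $i$.

**The group player.** Since $\eta\le\Lambda/\alpha$, we have $\eta\rho\le1/(\alpha C_0)$, and hence $\eta|X_t(i)|\le1$. For the first term of $\Psi$, use $\ln(1+y)\le y$ and the bound $e^y\le1+y+y^2$ for $|y|\le1$. For the second term, note that $\alpha\ln(1+e^{-y})$ has second derivative at most $\alpha/4\le\eta$. Together these give
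$$\Psi(Y_{t+1})\le\Psi(Y_t)-\langle\omega_t,X_t\rangle+\zeta_t,\qquad\zeta_t=\eta\sum_i(x_t(i)+q_i)X_t(i)^2.$$
Lemma 2 applies to $\langle\omega_t,X_t\rangle$ with $a_t=\omega_t$, and to $\zeta_t$ with $a_t=x_t+q$. By (8),
$$\mathbf E_t\langle\omega_t,X_t\rangle=\frac{\langle w_t,c_t\rangle}n,\qquad\sum_t\mathbf E_t\zeta_t\le18\eta\rho\le\frac\alpha3.$$
Summing over rounds yields
$$\Psi(Y_{t+1})\le\Psi(0)+\alpha-\frac1n\sum_{r\le t}\langle w_r,c_r\rangle.$$
Since $\Psi(0)=\alpha+\alpha\ln2\le2\alpha$, this proves (4).

**The learner in the convex setting.** Each $f_t$ is convex with subgradients of norm at most $2G/\gamma$. The regret bound of online gradient descent (Zinkevich, 2003) gives
$$\sum_{r\le t}\big(f_r(\theta_r)-f_r(u)\big)\le\frac{2GD\sqrt n}\gamma\quad\text{for all }t\le\tau.$$
The $r$-th summand has absolute value at most $2/\gamma$ and conditional mean $\langle w_r,R(\theta_r)-R(u)\rangle$. By the maximal Azuma inequality, except with probability $e^{-\Lambda}$, the left side of (5) is at most
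$$\frac{2GD+4\sqrt{2\Lambda}}{\gamma\sqrt n}\le\alpha\quad\text{for all }t\le\tau.$$

**The learner in the VC setting.** All the sample sizes (2) are at most $N=\lceil3C_0\Lambda d/\varepsilon^2\rceil$, and $\Lambda\ge\ln(20KN)$ for large $C_1$. By (2),
$$\sum_iw_t(i)\sqrt{\frac\Lambda{m_t(i)}}\le\frac{\|\omega_t\|_1}{\sqrt{C_0}}\le\frac2{\sqrt{C_0}},\qquad d\Lambda\sum_i\frac{w_t(i)^2}{m_t(i)}\le\frac{\gamma\|w_t\|_1}{C_0}\le\frac2{C_0}.$$
Lemma 3 is uniform in the weights and sample sizes, so it applies even though they depend on the lists. It shows that the weighted empirical risk of every classifier is within $25/\sqrt{C_0}\le\alpha/2$ of its weighted risk. This proves (6) for classifiers, and for mixtures by linearity. Inequality (5) follows from (6).

In either setting, the total failure probability is at most $(2K+5)e^{-\Lambda}\le\delta/(4J)$. ∎

## C Proof of Theorem 2

We first describe the outcome of a single call. Part (ii) is the self-bounding step.

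**Lemma 5.** *If $v>R_\star$, choose a comparator $u$ such that $\sigma_i=v-R_i(u)>0$ for all $i$ and $\sum_i\sigma_i^{-2}\le2H(v-R_\star)$. Otherwise choose $u$ arbitrarily. On the event of Theorem 1:*

*(i) If the call returns $(\theta',V)$, then $R_i(\theta')\le V_i\le v+s_i/20$ for all $i$.*

*(ii) If $v>R_\star$, the call does not abort, and the set $I=\{i:V_i>v-6s_i\}$ satisfies*
$$\sum_{i\in I}s_i^{-2}\le C_2\,S^{2/3}H(v-R_\star)^{1/3}.$$

*Proof.* (i) Average (3) over $t=0,\dots,n$, where the case $t=0$ is trivial. By convexity of $R_i$,
$$\bar Y(i)-\alpha\le\frac1{2s_i}\sum_{r=1}^n\frac{2(n+1-r)}{n(n+1)}c_r(i)\le\frac{v-R_i(\theta')}{2s_i}.$$
This says that $R_i(\theta')\le V_i$. Since the call did not abort, $-Y_t(i)\le\Psi(Y_t)\le4\alpha$ for all $t\le n+1$. Hence $V_i\le v+10\alpha s_i=v+s_i/20$.

(ii) Add (4) and (5). Since $c_r+R(\theta_r)-R(u)=\sigma$, we obtain
$$\Psi(Y_{t+1})+\frac1n\sum_{r\le t}\langle w_r,\sigma\rangle\le4\alpha\quad\text{for all }t\le\tau.\tag{9}$$
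Both terms on the left are nonnegative. In particular, the call does not abort.

For $i\in I$ we have $\bar Y(i)<3+\alpha$. The nonnegative numbers $Y_t(i)+4\alpha$ for $t\le n$ therefore sum to at most $(n+1)(3+5\alpha)\le4n$. So $Y_t(i)\le8$ in at least half of the rounds, and in those rounds
$$w_t(i)\ge\frac{\alpha q_i}{(1+e^8)s_i}=\frac\alpha{(1+e^8)Ss_i^3}.$$
Substituting into (9) with $t=n$ gives $\sum_{i\in I}\sigma_i/s_i^3\le8(1+e^8)S$. The claim now follows from Hölder's inequality:
$$\sum_{i\in I}s_i^{-2}\le\Big(\sum_{i\in I}\frac{\sigma_i}{s_i^3}\Big)^{2/3}\Big(\sum_{i\in I}\sigma_i^{-2}\Big)^{1/3}.\qquad∎$$

*Proof of Theorem 2.* Conditionally on the past, apply Theorem 1 to each call with the comparator of Lemma 5. In the VC setting, also apply Proposition 1. The invariant below shows that a call has admissible inputs whenever these events held for all earlier calls. There are at most $2J$ calls, so all the events hold with probability at least $1-\delta$. We assume this from now on.

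**Correctness.** We claim that, initially and after every stage,
$$R_i(\theta)\le U_i\le b\le R_\star+\gamma\quad\text{for all }i.\tag{10}$$
This holds initially. It implies $R_\star\le b\le2$ and $s_i\in[\gamma,3]$, so both calls of the next stage have admissible inputs. The second call has level at least $R_\star+\gamma/10$, so it does not abort.

Use primes for the updated values, and put $a_i=b-U_i\ge0$, so that $s_i=a_i+\gamma$. Convexity and Lemma 5(i) show that $U'$ bounds the risks of the updated model.

If the first call returns, Lemma 5(i) gives
$$3(b-U_i')\ge a_i+\Big(\frac\gamma2-\frac{s_i}{20}\Big)-\Big(\frac\gamma{10}+\frac{s_i}{20}\Big)=0.9a_i+0.3\gamma.$$
In this case $b'=b-\gamma/10\le R_\star+\gamma'$.

If the first call aborts, then
$$3(b-U_i')\ge2a_i-\Big(\frac\gamma{10}+\frac{s_i}{20}\Big)=1.95a_i-0.15\gamma.$$
In this case Lemma 5(ii) implies $b-\gamma/2\le R_\star$, so $b'=b+\gamma/10\le R_\star+\gamma'$.

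In both cases $b'-U_i'\ge0.3a_i\ge0$, which restores (10). After $J$ stages we have $\gamma\le\varepsilon$, so $L(\theta)\le R_\star+\varepsilon$.

**The monitoring cost.** The bound just obtained gives $s_i'\ge0.3a_i+0.9\gamma\ge0.3s_i$ for every $i$. Let $I$ be the set of Lemma 5(ii) for the second call. For $i\notin I$, the value $V_i^2$ is at least $6s_i$ below the upper bound used above, so $s_i'\ge2s_i$. Therefore
$$S'\le\frac S4+12\sum_{i\in I}s_i^{-2}\le\frac S4+12C_2S^{2/3}H(\gamma/10)^{1/3}\le\frac S2+C_3H(\gamma).$$
The last step uses Young's inequality and $H(\gamma/10)\le100H(\gamma)$.

Initially $S=K\le4H(1)$. Since $H(\gamma)\le H(\gamma')$, induction gives $S\le\max\{4,2C_3\}\,H(\gamma)$ in every stage.

**Counting samples.** In the convex setting, a call uses at most $2n$ samples. As $\gamma^{-2}\le H(\gamma)$, this is $O(G^2D^2/\gamma^2+\Lambda H(\gamma))$.

In the VC setting, a call uses at most
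$$n+\sum_i\max_{t\le\tau}m_t(i)\le n+K+C_0\Lambda S+\frac{C_0\Lambda d}{\gamma^2}\sum_i\max_{t\le\tau}\omega_t(i)$$
samples. Since $K\le9S$ and $\log n=O(\Lambda)$, Proposition 1 bounds this by $O(d\Lambda^4/\gamma^2+\Lambda H(\gamma))$.

It remains to sum over the stages, in which $\gamma=0.9^j>\varepsilon$. The terms $\gamma^{-2}$ sum to $O(\varepsilon^{-2})$. Each interval $[2^k\varepsilon,2^{k+1}\varepsilon)$ contains at most seven values of $\gamma$, so the terms $H(\gamma)$ sum to at most $7\bar H(\varepsilon)$. ∎

## D Proof of Theorem 3

Let $(\hat\theta,\hat p)$ be the output on the padded instance. By correctness, $L(\hat\theta)\le R_\star+\varepsilon$ with probability at least $0.99$. Exchanging the roles of $p$ and $1-p$ if necessary, we may assume that the event
$$\mathcal E=\{L(\hat\theta)\le R_\star+\varepsilon,\ \hat p\ge1/2\}$$
has probability at least $0.49$. Define
$$g_i=\mathbf E\big[R_\star+\varepsilon-R_i(\hat\theta)\mid\mathcal E\big]\in[0,3/2].$$

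The set of vectors in $\mathbb R^K$ that dominate some $R(u)$ is convex, so it contains $\mathbf E[R(\hat\theta)\mid\mathcal E]$. Thus some $u\in\Theta$ satisfies $R_\star+2\varepsilon-R_i(u)\ge g_i+\varepsilon$ for all $i$. By Lemma 1,
$$\sum_i(g_i+\varepsilon)^{-2}\ge H(2\varepsilon)\ge H(\varepsilon)/4.\tag{11}$$

Fix a group $i$. By Markov's inequality, the event
$$\mathcal E_i=\mathcal E\cap\{R_i(\hat\theta)+2g_i\ge R_\star+\varepsilon\}$$
has probability at least $0.24$.

We construct an alternative instance by changing only group $i$:

- Move mass $x=2\mu(g_i+\varepsilon)\le1/8$ from the symbol with loss $0$ to the symbol with loss $1$.
- Move mass $y=2\mu\varepsilon\le x$ from the symbol with loss $1-p$ to the symbol with loss $p$.

This raises the padded risk of group $i$ by $\mu(2g_i+4\varepsilon p)$. All four symbols keep probability at least $1/9$. Bounding KL by the $\chi^2$ divergence, the divergence $\kappa_i$ from the original distribution of the group to the modified one satisfies
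$$\kappa_i\le9(2x^2+2y^2)\le36x^2\le(g_i+\varepsilon)^2/7.$$

On $\mathcal E_i$, group $i$ attains the maximum risk of the alternative instance at $(\hat\theta,0)$. The output $(\hat\theta,\hat p)$ is therefore worse than $(\hat\theta,0)$ by $4\mu\varepsilon\hat p\ge2\mu\varepsilon$. By correctness, $\mathcal E_i$ has probability at most $\delta$ under the alternative.

Let $N_i$ be the number of samples drawn from group $i$. The change-of-measure inequality of Kaufmann et al. (2016, Lemma 1) states that $\mathbf E[N_i]\,\kappa_i$ is at least the binary KL divergence between the two probabilities of any event determined at the stopping time. For $\mathcal E_i$ and $\delta\le1/100$, this gives
$$\mathbf E[N_i]\,\kappa_i\ge0.24\ln\frac1\delta-\ln2\ge\frac1{12}\ln\frac1\delta.$$
Summing over $i$ and applying (11), we conclude that
$$\sum_i\mathbf E[N_i]\ge\frac7{48}H(\varepsilon)\ln\frac1\delta\ge\frac18H(\varepsilon)\ln\frac1\delta.\qquad∎$$
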